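# A Short Proof of a Corrected Convergence Theorem for Long-History PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson, Kim and Ryu justify long estimation windows by comparing the sample covariance matrix of a dynamic factor model, and its inverse, with static counterparts. We give a short proof of a corrected form of their theorem. Under a subset of their assumptions, including their bound on the baseline loadings, the squared average covariance error has expectation $O(1/\min\{N,T\})$. The proof uses a triangle inequality and three moment bounds, and it needs no cross terms, independence or law of large numbers. The precision error has the same rate in probability if the smallest eigenvalues of both matrices stay away from zero, as the original proof supposes. The two errors have the same order if the largest eigenvalues also stay bounded. A Gaussian model satisfying all the original assumptions shows that neither eigenvalue condition can be omitted, so the theorem as stated in May 2025 is false.

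**Keywords:** Factor Model, Long-History PCA, Precision Matrix, Schatten Norm

## 1 Introduction

A long window of returns reduces sampling error in a risk model, but loadings and volatilities drift within it. Anderson, Kim and Ryu (2025), henceforth AKR, address this conflict in their main result, Theorem 7. It compares the sample covariance matrix of $N$ securities over $T$ days with a static matrix built from baseline loadings and average variances. It makes three claims about squared average Frobenius errors:

1. The covariance error is $O_p(1/\min\{N,T\})$.
2. The precision error is $O_p(1/\min\{N,T\})$.
3. The two errors have the same order.

AKR split the covariance error into six terms. They bound these using three envelope functions, independence conditions and a law of large numbers, and then transfer the result to the inverses.

Our proof rests on the observation that no cancellation is needed. Under AKR's assumptions, each covariance matrix separately obeys the bound claimed for the difference. The size of the sample matrix is a norm of the data, so the triangle inequality removes all cross terms. Each inverse also obeys the bound separately, once its eigenvalues are bounded.

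We prove the first claim at full strength, in mean square and from fewer hypotheses. We do not prove the other two as printed, because they are false. AKR's proof asserts that their assumptions keep the smallest eigenvalues away from zero, which is not so, and it treats only one direction of the third claim. Theorem 3 recovers every conclusion that their proof draws from this eigenvalue bound. It also gives the missing direction under an upper bound on the eigenvalues.

The whole proof consists of Section A.1 and the norm inequality in Section 3.1. Three further propositions, which that proof does not use, give the counterexample, verify the lower eigenvalue bound for independent Gaussian noise when $N/T$ stays below a constant less than one, and treat growing loadings.

## 2 Related literature

The closest work is AKR, which has since appeared in *Operations Research* (Anderson, Kim and Ryu, 2026). Our numbering and all our statements about AKR refer to the version of May 15, 2025. We have not checked the wording of the journal version.

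The conditions on idiosyncratic returns descend from Bai and Ng (2002), and the factor strengths from Bai and Ng (2023). The loading decomposition and the envelope functions are due to Bates et al. (2013). Our bound on the loading innovations is the direct use of their third envelope, and it is also AKR's bound on the term $\Psi_6$.

Bai and Ng (2020) simplify the theory of static factor models by first bounding the $T\times T$ Gram matrix of the noise. Our noise estimate is the computation in their Lemma 1, reproduced in full. Our contribution to the proof is to show that these two estimates and elementary norm bounds suffice.

The counterexample uses the classical distribution of a diagonal entry of an inverse Wishart matrix. Proposition 5 uses the random-direction argument of Sankar, Spielman and Teng (2006). Bounds of this kind for rectangular Gaussian matrices with arbitrary mean are due to Bürgisser and Cucker (2010), and we claim no novelty for that estimate.

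## 3 Problem Formulation

### 3.1 Preliminaries

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator or Euclidean norm. The Schatten 4-norm of a matrix $Y$ is
$$\|Y\|_4=\|Y^\top Y\|_F^{1/2}=\|YY^\top\|_F^{1/2}\le\|Y\|_F .$$
For $Y$ and $Z$ of the same size, the Cauchy–Schwarz inequality gives
$$\|Y^\top Z\|_F^2=\operatorname{tr}(YY^\top ZZ^\top)\le\|Y\|_4^2\,\|Z\|_4^2 . \tag{1}$$
Expanding $(Y+Z)^\top(Y+Z)$ then yields the triangle inequality $\|Y+Z\|_4\le\|Y\|_4+\|Z\|_4$.

Throughout, $m=\min\{N,T\}$ and limits are taken as $N,T\to\infty$. For nonnegative random sequences, $x\asymp y$ means that $x\le O_p(1)\,y$ and $y\le O_p(1)\,x$.

### 3.2 Covariance and precision errors

**Definition 1** (The model and the two errors). *Fix the number $r$ of factors. Returns are*
$$X_t=(\Lambda_0+h_{NT}\,\xi_t)F_t+e_t\in\mathbb R^N,\qquad t=1,\dots,T,$$
*where $F_t\in\mathbb R^r$, $\Lambda_0,\xi_t\in\mathbb R^{N\times r}$, and $h_{NT}$ is a deterministic scalar. Let $\mu_t^2$ and $\nu_t^2$ be the diagonal matrices with entries $\mu_{kt}^2=\mathbf E F_{kt}^2$ and $\nu_{nt}^2=\mathbf E e_{nt}^2$. Let $\mathbf X$ be the $T\times N$ matrix with rows $X_t^\top$, and put*
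$$S=\frac1T\mathbf X^\top\mathbf X,\qquad \bar S=\Lambda_0\Big(\frac1T\sum_{t}\mu_t^2\Big)\Lambda_0^\top+\frac1T\sum_t\nu_t^2 .$$
*The covariance error and, when both inverses exist, the precision error are*
$$\mathcal C=\Big\|\frac1N(S-\bar S)\Big\|_F^2,\qquad \mathcal P=\Big\|\frac1N(S^{-1}-\bar S^{-1})\Big\|_F^2 .$$

AKR denote $S$ and $\bar S$ by $\Sigma_N(T)$ and $\overline\Sigma_N(T)$. Their Theorem 7 asserts that $\mathcal C\asymp\mathcal P=O_p(1/m)$ whenever both matrices are invertible and their Assumptions 5 and 6 hold.

## 4 Convergence in the Dynamic Factor Model

### 4.1 Framework and assumptions

Each condition below is part of AKR's Assumptions 5 and 6, and their labels appear in brackets.

**Assumption 2.** *There is a constant $M$, independent of $N$ and $T$, for which the following hold.*

**A.** *(Moments) [5A(a,b), 5B(a)]. $\mathbf E\|F_t\|^4\le M$ and $\mu_{kt},\nu_{nt}\in[0,M]$.*

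**B.** *(Idiosyncratic dependence) [5B(c,e)]. With $\gamma_N(s,t)=\mathbf E(e_s^\top e_t)/N$,*
$$\gamma_N(s,s)\le M,\qquad \frac1T\sum_{s,t}|\gamma_N(s,t)|\le M,\qquad \mathbf E\left|\frac{e_s^\top e_t-N\gamma_N(s,t)}{\sqrt N}\right|^4\le M .$$

**C.** *(Loading innovations) [6C]. Let $(\xi_{it})_p$ be the $(i,p)$ entry of $\xi_t$. For all $p,q,k,\ell\le r$,*
$$\sum_{s,t=1}^T\sum_{i,j=1}^N\Big|\mathbf E\big((\xi_{is})_p(\xi_{js})_q(\xi_{it})_k(\xi_{jt})_\ell\,F_{ps}F_{qs}F_{kt}F_{\ell t}\big)\Big|\le Q_3(N,T),$$
*where $m\,h_{NT}^4\,Q_3(N,T)=O(N^2T^2)$.*

**D.** *(Baseline loadings) [6B(a)]. $\|\Lambda_0\|_F\le M$.*

AKR impose several further conditions, which Theorem 3 does not need:

- zero means, bounded eighth moments of the noise, and further summability of its covariances;
- convergence of the time averages of $\mu_t^2$, $\nu_t^2$ and $F_tF_t^\top$, with positive limiting factor variances;
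- independence of the noise from the factors and the loading innovations;
- two more envelope bounds, $Q_1$ and $Q_2$;
- rank $r$ and orthogonal columns for $\Lambda_0$, with $B_N^{-1}\Lambda_0^\top\Lambda_0B_N^{-1}$ converging to a diagonal matrix $D$. Here $B_N=\operatorname{diag}(N^{\alpha_k/2})$ and $1\ge\alpha_1\ge\dots\ge\alpha_r>0$.

### 4.2 The convergence theorem

**Theorem 3** (Convergence of covariance and precision matrices). *Let Assumption 2 hold.*

*(i) We have $\mathbf E\,\mathcal C=O(1/m)$, and hence $\mathcal C=O_p(1/m)$.*

*(ii) Suppose that $S$ and $\bar S$ are invertible, and put*
$$\kappa=\max\{\|S^{-1}\|,\|\bar S^{-1}\|\},\qquad K=\max\{\|S\|,\|\bar S\|\}.$$
*Then*
$$\mathcal P\le\frac{4\kappa^2}{m}\qquad\text{and}\qquad K^{-4}\,\mathcal C\le\mathcal P\le\kappa^4\,\mathcal C .$$
*In particular, $\mathcal P=O_p(1/m)$ if $\kappa=O_p(1)$. If also $K=O_p(1)$, then $\mathcal C\asymp\mathcal P=O_p(1/m)$.*

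The proof is in Section A.1.

Part (i) does not require invertibility, so it also covers $N>T$. The bound $\lambda_{\min}>c$ used in AKR's proof gives $\kappa<1/c$, so part (ii) contains their conclusions $\mathcal P=O(\mathcal C)$ and $\mathcal P=O_p(1/m)$.

The proof of (i) remains valid with $\bar S$ replaced by the zero matrix. Under Assumption 2D, the rate therefore reflects the normalization by $N$ and does not by itself show that the factor structure is recovered.

### 4.3 The role of the eigenvalue conditions

Consider the following Gaussian model, indexed by $\alpha\in[0,1]$, with $T\ge N\ge2$:
$$r=1,\qquad h_{NT}=1,\qquad \Lambda_0=a,\qquad \xi_t=b,\qquad F_t,\ e_{nt}\ \text{ i.i.d. standard normal}. \tag{2}$$
Here $a$ is the indicator vector of the first $\lceil N^\alpha/2\rceil$ coordinates, and $b$ is that of the first $\lfloor\sqrt N\rfloor$ coordinates. AKR explicitly allow a degenerate process $\xi_t$.

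**Proposition 4** (A counterexample). *In model (2), $S$ and $\bar S$ are almost surely invertible. For $\alpha=0$, all of AKR's Assumptions 5 and 6 hold. For $\alpha>0$, they hold with $\alpha_1=\alpha$ and $D=1/2$ once the bound on $\|\Lambda_0\|_F$ is replaced by a bound on each row of $\Lambda_0$. Moreover:*

*(a) If $T=N$, then $\mathbb P(\mathcal P\ge1/4)>2/3$ for every $N$.*

*(b) If $T=N^3$, then $\kappa=O_p(1)$ and $\mathcal P=O_p(N^{-2})$, while $\mathcal C\ge1/(2N)$ with probability tending to one.*

*(c) If $\alpha>1/2$, then $\mathcal C\ge N^{\alpha-3/2}/4$ with probability tending to one.*

The proof is in Section A.2.

Take $\alpha=0$. Part (a) shows that the precision error need not even tend to zero under AKR's assumptions. Part (b) shows that $\mathcal C\asymp\mathcal P$ can fail when $\kappa$ is bounded, and that the rate in Theorem 3(i) is attained.

For Gaussian noise, the bound on $\kappa$ can be derived from the model as soon as $N/T$ stays away from one.

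**Proposition 5** (A sufficient condition for the precision rate). *In Definition 1, let the $e_{nt}$ be independent centered Gaussian variables with $\nu_{nt}\ge\nu>0$, jointly independent of the factors and loadings. Suppose that $N\le\rho T$, where $\nu$ and $\rho<1$ are fixed. Then $\kappa=O_p(1)$ and $\mathcal P=O_p(1/m)$.*

The proof is in Section A.3.

### 4.4 Growing baseline loadings

AKR's bound $\|\Lambda_0\|_F\le M$ forces their limit $D$ to be zero. They may have intended a bound on each row, as is usual in this literature. In that case their condition on $B_N$ gives $\|\Lambda_0\|_F^2=O_p(N^{\alpha_1})$, and the same estimates apply.

**Proposition 6** (Growing loadings). *Let Assumptions 2A–C hold, and let $\|\Lambda_0\|_F^2=O_p(N^\alpha)$ for some $\alpha\in[0,1]$. Put $\delta_T=\|\frac1T\sum_t(F_tF_t^\top-\mu_t^2)\|_F$. Then*
$$\mathcal C=O_p\Big(\frac1m+\frac{N^{\alpha-1}}{\sqrt m}+N^{2\alpha-2}\delta_T^2\Big).$$
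*In particular, $\mathcal C=O_p(1/m)$ if $\alpha\le1/2$. For every $\alpha\le1$, we have $\mathcal C=o_p(1)$ if $\delta_T=o_p(1)$, as AKR assume.*

The proof is in Section A.4.

By Proposition 4(c), the rate $1/m$ can fail for every $\alpha>1/2$, so the threshold is exact. The inequalities in Theorem 3(ii) are deterministic and remain valid for growing loadings.

## 5 Conclusion

Under AKR's assumptions, the covariance rate follows from the triangle inequality and three moment bounds. The precision rate follows directly from a lower bound on the eigenvalues, and the two errors have the same order when an upper bound holds as well. These spectral conditions are additional hypotheses, and neither can be omitted. If the baseline loadings are bounded only row by row, the covariance rate is guaranteed for factor strengths up to $1/2$ and can fail beyond that.

---

# Electronic Companion

## A Proofs

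### A.1 Proof of Theorem 3

(i) Write $\mathbf X=A+W+\mathbf e$, where the three matrices have rows $(\Lambda_0F_t)^\top$, $(h_{NT}\xi_tF_t)^\top$ and $e_t^\top$. The triangle inequality gives
$$T^2\|S\|_F^2=\|\mathbf X\|_4^4\le27\big(\|A\|_4^4+\|W\|_4^4+\|\mathbf e\|_4^4\big).$$
Each term on the right has expectation $O(N^2T^2/m)$:
$$\mathbf E\|A\|_4^4\le M^4\,\mathbf E\Big(\sum_t\|F_t\|^2\Big)^2\le M^5T^2, \tag{3}$$
$$\mathbf E\|W\|_4^4=\sum_{s,t,i,j}\mathbf E(W_{si}W_{sj}W_{ti}W_{tj})\le r^4h_{NT}^4Q_3(N,T), \tag{4}$$
$$\mathbf E\|\mathbf e\|_4^4=\sum_{s,t}\Big(N^2\gamma_N(s,t)^2+\operatorname{Var}(e_s^\top e_t)\Big)\le M^2N^2T+\sqrt M\,NT^2. \tag{5}$$
Line (3) uses $\|A\|_4\le\|A\|_F$ and Assumptions 2A and 2D. Line (4) is Assumption 2C, after substituting $W_{ti}=h_{NT}\sum_p(\xi_{it})_pF_{pt}$. Line (5) uses Assumption 2B, which by Cauchy–Schwarz gives $|\gamma_N(s,t)|\le M$ and $\operatorname{Var}(e_s^\top e_t)\le N\sqrt M$.

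Thus $\mathbf E\|S\|_F^2=O(N^2/m)$. Also $\|\bar S\|_F\le M^4+M^2\sqrt N$ by Assumptions 2A and 2D. Therefore
$$\mathbf E\,\mathcal C\le\frac{2}{N^2}\,\mathbf E\big(\|S\|_F^2+\|\bar S\|_F^2\big)=O(1/m),$$
and Markov's inequality gives $\mathcal C=O_p(1/m)$.

(ii) Each inverse has Frobenius norm at most $\kappa\sqrt N$, so $\mathcal P\le4\kappa^2/N\le4\kappa^2/m$. The two-sided comparison follows by taking norms in
$$\bar S^{-1}-S^{-1}=S^{-1}(S-\bar S)\bar S^{-1}\qquad\text{and}\qquad S-\bar S=S(\bar S^{-1}-S^{-1})\bar S. \qquad\square$$

### A.2 Proof of Proposition 4

We use the following standard fact here and in Section A.3. If $Y$ has full column rank, then
$$\big((Y^\top Y)^{-1}\big)_{jj}=\operatorname{dist}\big(\text{column } j,\ \text{span of the other columns}\big)^{-2}. \tag{6}$$

*The assumptions.* The conditions involving only $F_t$ and $e_t$ hold for independent standard normal variables, and the deterministic $\xi_t$ is independent of the noise. Since $\sum_{i,j}b_ib_j\le N$, the three sums that AKR bound by $Q_1$, $Q_2$ and $Q_3$ satisfy
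$$\sup_{s,t}\sum_{i,j}b_ib_j\,|\mathbf EF_sF_t|\le N,$$
$$\sum_{s,t,i,j}b_ib_j\,\mathbf EF_s^2F_t^2=\sum_{s,t,i,j}b_i^2b_j^2\,\mathbf EF_s^2F_t^2\le3NT^2 .$$
These meet their requirements $h_{NT}^2Q_1=O(N)$, $h_{NT}^2Q_2=O(NT^2)$ and $mh_{NT}^4Q_3=O(N^2T^2)$.

If $\alpha=0$, then $\|a\|=1$ and the strength condition holds with $D=0$. If $\alpha>0$, the entries of $a$ are bounded and $N^{-\alpha}\|a\|^2\to1/2$.

We have $\bar S=I+aa^\top$, and the $X_t$ are independent centered Gaussian vectors with covariance $\Omega=I+(a+b)(a+b)^\top$. As $T\ge N$, both $S$ and $\bar S$ are almost surely invertible.

(a) Since $a_N=b_N=0$, we have $(\bar S^{-1})_{NN}=1$, and the last column of $\mathbf X$ is standard normal and independent of the others. Those columns span a hyperplane of $\mathbb R^N$. By (6), $(S^{-1})_{NN}=N/g^2$ with $g$ standard normal. Hence $\mathcal P\ge(g^{-2}-N^{-1})^2$. This is at least $1/4$ on the event $|g|\le1$, which has probability above $2/3$.

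For (b) and (c) we need two estimates. Since $\operatorname{tr}\Omega\le5N$,
$$\mathbf E\|S-\Omega\|_F^2\le\frac{\mathbf E\|X_1\|^4}{T}\le\frac{3(\operatorname{tr}\Omega)^2}{T}\le\frac{75N^2}{T}. \tag{7}$$
Also, $\Omega-\bar S=ab^\top+ba^\top+bb^\top$ is a sum of matrices with nonnegative entries, so
$$\|\Omega-\bar S\|_F\ge\max\{\|b\|^2,\ \|a\|\,\|b\|\}. \tag{8}$$

(b) For $T=N^3$, (7) gives $\|S-\Omega\|_F=o_p(1)$. By (8), $\|S-\bar S\|_F\ge\lfloor\sqrt N\rfloor-o_p(1)$, which proves the lower bound on $\mathcal C$.

The eigenvalues of $\Omega$ and $\bar S$ are at least one. Thus, with probability tending to one, $\kappa\le2$ and $\|S^{-1}-\Omega^{-1}\|_F\le2\|S-\Omega\|_F$. Both $I-\Omega^{-1}$ and $I-\bar S^{-1}$ have rank one and norm below one. Hence $\|S^{-1}-\bar S^{-1}\|_F\le2+o_p(1)$, and $\mathcal P=O_p(N^{-2})$.

(c) For any $T\ge N$, (7) gives $\|S-\Omega\|_F^2=O_p(N)$. This is negligible against $\|a\|^2\|b\|^2\sim N^{\alpha+1/2}/2$, so (8) gives $\mathcal C\ge(1/2-o_p(1))N^{\alpha-3/2}$. $\square$

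### A.3 Proof of Proposition 5

Clearly $\|\bar S^{-1}\|\le\nu^{-2}$. In distribution, $\mathbf X=Y+\nu G$, where $G$ has independent standard normal entries and is independent of $Y$. Condition on $Y$, and put
$$H=(\mathbf X^\top\mathbf X)^{-1},\qquad d=T-N+1,\qquad p=\lfloor d/4\rfloor .$$
The inverse exists almost surely, and $p\ge1$ for large $T$.

Fix a unit vector $\theta$ and an orthogonal matrix $O$ with first column $\theta$. Apply (6) to $\mathbf XO=YO+\nu GO$. Given the other columns, $1/(\nu^2\theta^\top H\theta)$ is a noncentral $\chi^2_d$ variable, and so is stochastically larger than a central one. Therefore
$$\mathbf E(\theta^\top H\theta)^p\le\nu^{-2p}\prod_{j=1}^p(d-2j)^{-1}\le\Big(\frac{2}{\nu^2d}\Big)^p .$$

Let $v$ be an independent standard normal vector in $\mathbb R^N$, and let $u$ be a top unit eigenvector of $H$. Then $v^\top Hv\ge\|H\|(u^\top v)^2$. The Gaussian moments satisfy
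$$\mathbf E\big((u^\top v)^{2p}\mid H\big)=(2p-1)!!\ge(p/3)^p,\qquad \mathbf E\|v\|^{2p}\le(N+2p)^p\le(2T)^p .$$
Conditioning first on $H$ and then on $v$ gives
$$(p/3)^p\,\mathbf E\|H\|^p\le\mathbf E(v^\top Hv)^p\le\Big(\frac{4T}{\nu^2d}\Big)^p .$$
By Jensen's inequality, $\mathbf E\|S^{-1}\|=T\,\mathbf E\|H\|\le12T^2/(\nu^2pd)$. This is bounded uniformly in $Y$, because $d\ge(1-\rho)T$. Hence $\kappa=O_p(1)$, and the deterministic inequality $\mathcal P\le4\kappa^2/m$ finishes the proof. $\square$

### A.4 Proof of Proposition 6

Put $R=W+\mathbf e$. Estimates (4) and (5) do not involve $\Lambda_0$, and they give $\|R\|_4^2=O_p(NT/\sqrt m)$. Also,
$$\|A\|_4^2\le\|\Lambda_0\|_F^2\sum_t\|F_t\|^2=O_p(N^\alpha T).$$
Expanding $(A+R)^\top(A+R)$ and applying (1), we obtain
$$\|S-\bar S\|_F\le\|\Lambda_0\|_F^2\,\delta_T+\frac{2\|A\|_4\|R\|_4+\|R\|_4^2}{T}+M^2\sqrt N .$$
Squaring and dividing by $N^2$ gives the stated bound.

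Assumption 2A implies $\delta_T=O_p(1)$, so every term is $O_p(1/m)$ when $\alpha\le1/2$. If $\alpha\le1$ and $\delta_T=o_p(1)$, every term tends to zero in probability. $\square$
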